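# Semi-Supervised Clustering of Sparse Graphs: What Remains of the Phase Transition

Claude

*Autonomous unpublished manuscript*

**Abstract.** In the sparse two-community stochastic block model, any positive fraction of revealed labels makes weak recovery possible. Physicists have predicted that the phase transition then disappears altogether. We prove this at every order: the limiting mutual information and minimum mean squared error are infinitely differentiable in all parameters, except at the Kesten–Stigum threshold with no labels. We also prove a Lee–Yang type theorem. Wherever recovery is possible, the limiting law of a posterior marginal is analytic in the average degree and the reveal ratio, except where the unrevealed subgraph starts to percolate. Both results cover the unsupervised model above its threshold. Yet singularities remain in the ratio of the two edge probabilities. The optimal overlap has a dense set of corners at every degree and every reveal ratio in $(0,1)$, and the mutual information is nowhere analytic when the unrevealed subgraph is subcritical.

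## 1. Introduction

Phase transitions organize much of what is known about clustering on random graphs. This section reviews the transition of the sparse block model and the known effect of revealed labels on it.

### 1.1 Sparse Graphs and the Kesten–Stigum Threshold

In the two-community stochastic block model (SBM), each of $n$ vertices carries a hidden sign. Two vertices are joined with probability $a/n$ if their signs agree and $b/n$ otherwise. For $a>b>0$, put
$$d=\frac{a+b}{2},\qquad \theta=\frac{a-b}{a+b},\qquad \mathrm{SNR}=d\theta^2 .$$
Decelle et al. (2011) conjectured that the signs can be estimated better than chance exactly when $\mathrm{SNR}>1$. This Kesten–Stigum (KS) threshold was established by Mossel et al. (2015, 2018) and Massoulié (2014).

### 1.2 Revealed Labels

Abbe (2018) asked how the fundamental limits change when some labels are known. Zhang et al. (2014) had predicted by the cavity method that, for two communities, any positive fraction of labels removes the transition. Sheng and Strohmer (2022) proved that a census of the revealed neighbors beats chance at every SNR, and they illustrated the disappearance of the transition numerically.

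The optimal performance is governed by a distributional recursion on a Galton–Watson tree. Uniqueness of its nontrivial fixed point was studied by Kanade et al. (2016), Mossel et al. (2016), Mossel and Xu (2016) and Abbe et al. (2021). Yu and Polyanskiy (2022) proved it for all parameters, by a strict but non-multiplicative contraction. Their theorem is the closest earlier result to ours.

Uniqueness makes the optimal performance continuous. It does not exclude a continuous transition, and the KS transition is itself continuous. When the degree diverges, the recursion reduces to a scalar equation (Deshpande et al., 2017). At bounded degree it is infinite-dimensional, and to our knowledge the regularity of its solution over the whole phase diagram was open.

### 1.3 Regularity in Statistical Physics

The theorem of Lee and Yang (1952) makes the free energy of a ferromagnet analytic in any nonzero uniform field. It does not apply to revealed labels, which act as fields of both signs. Disorder can also create singularities of infinite order (Griffiths, 1969).

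Even on a path the picture is mixed. The entropy rate of a hidden Markov chain is analytic under positivity assumptions (Han and Marcus, 2006). However, effective fields can have fractal laws (Bruinsma and Aeppli, 1983), and the most likely labeling passes through a sequence of level crossings (Allahverdyan and Galstyan, 2009).

## 2. Our Results

We use the standard model with independent labels and independent reveals. Sheng and Strohmer (2022) use an exactly balanced variant.

**Definition 1 (Semi-supervised SBM).** The labels $x_1,\dots,x_n$ are independent uniform signs. Given the labels, the edges of $G$ are drawn independently as in Section 1.1. Independently for each vertex, $\tilde x_i=x_i$ with probability $\rho$, and $\tilde x_i=0$ otherwise. The parameter is
$$p=(d,\theta,\rho)\in\mathcal P=(0,\infty)\times(0,1)\times[0,1].$$
The KS line is $\mathcal K=\{\rho=0,\ d\theta^2=1\}$. We write $D=d(1-\rho)$ for the average degree of the unrevealed subgraph.

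For $\rho>0$, the law of the posterior mean $\mathrm E[x_1\mid G,(\tilde x_i)_{i\ne1}]$ converges to a law $\mu_p$ on $(-1,1)$, by Proposition 9. For $\rho=0$ we define $\mu_p$ by letting $\rho\downarrow0$. The fundamental limits are
$$\mathrm{Overlap}(p)=\int|m|\,d\mu_p,\qquad \mathrm{MMSE}(p)=1-\int m^2\,d\mu_p,\qquad \mathrm{Ent}(p)=\lim_{n\to\infty}\tfrac1nH(x\mid G,\tilde x).$$
The first is the largest achievable correlation between an unrevealed label and a $\pm1$ estimate of it. At $\rho=0$ it is the optimal unsupervised overlap (Mossel et al., 2016; Yu and Polyanskiy, 2022). The mutual information per vertex is $\log2-\mathrm{Ent}$.

Our first theorem shows that the KS line carries the only phase transition of finite order.

**Theorem 2.** MMSE and Ent are $C^\infty$ on $\mathcal P\setminus\mathcal K$, up to the boundary. So is $\int f(\operatorname{artanh}m)\,d\mu_p$, for every bounded $f$ with bounded derivatives of all orders. MMSE is not differentiable at any point of $\mathcal K$.

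Next we fix the ratio $a/b$ and vary the SNR through the degree.

**Theorem 3.** Fix $\theta$, and consider a point with $\rho>0$ or $\mathrm{SNR}>1$. Let $\eta$ be the extinction probability of a Poisson$(D)$ branching process.

1. The law $\mu_p$ consists of atoms of total mass $\eta$ and an absolutely continuous part of mass $1-\eta$.
2. If $D\neq1$, then $(d,\rho)\mapsto\mu_p$ extends holomorphically, in total variation norm, to a complex neighborhood of the point. Overlap, MMSE and Ent are real analytic in $(d,\rho)$ there.
3. If $D=1$, this map is not differentiable in total variation, but Overlap is still $C^\infty$ in $(d,\rho)$.

In particular, the unsupervised model has no further singularity along any ray $a/b=\text{const}$ beyond the KS threshold. The dependence on $a/b$ is very different.

**Theorem 4.** Fix $\rho\in(0,1)$.

1. There is a dense set $\Theta\subset(0,1)$, independent of $d$ and $\rho$, such that for every $d>0$ the function $\theta\mapsto\mathrm{Overlap}(d,\theta,\rho)$ is not differentiable at any point of $\Theta$.
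2. The $C^\infty$ function $(d,\theta)\mapsto\mathrm{Ent}(d,\theta,\rho)$ is not real analytic near any point with $D<1$.

For example, the optimal overlap has a corner at the root of $\theta^3+\theta^2+\theta=1$, where $a/b\approx3.38$. Theorem 4 shows that Theorem 2 does not extend to the overlap, and that it cannot be improved to joint analyticity.

We also obtain a locality bound that does not depend on $a$ or $b$. Let the *depth-$L$ rule* output the sign of the tree posterior mean given the revealed labels within distance $L$. For $L=1$ this is the census method.

**Theorem 5.** For $\rho>0$, the limiting overlap of the depth-$L$ rule is at least $\big(1-(1-\rho)^L\big)\,\mathrm{Overlap}(p)$.

### 2.1 Proof Techniques

We start from the stringy tree lemma of Evans et al. (2000), and from the idea of Yu and Polyanskiy (2022) of comparing one law with a rescaled copy of another. A differential form of the lemma shows that the linearized recursion contracts against smooth test functions at every point off $\mathcal K$.

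This does not allow a direct use of the implicit function theorem. Against smooth test functions, the nonlinear recursion loses derivatives. In total variation it is entire, but its linearization has norm $D$, which may be large. For Theorem 2 we absorb the loss of derivatives by induction, in the spirit of Gouëzel and Liverani (2006). For Theorem 3 we prove polynomial Fourier decay for the messages of infinite clusters. The linearization then splits into a compact operator and an operator of norm at most $D\eta<1$.

Theorem 4 comes from finite trees on which evidence at distance one exactly balances evidence at distance two. The main task is to show that the other trees cannot cancel the resulting singularities.

### 2.2 Outline

Section 3 sets up the recursion and proves Theorem 5. Sections 4, 5 and 6 prove Theorems 2, 3 and 4. Section 7 lists what is left open.

### 2.3 Notation

We write $\mu(\psi)=\int\psi\,d\mu$. A *law* is a probability measure on $[-1,1]$ that is invariant under $m\mapsto-m$. The law of a revealed label is $\sigma=\frac12(\delta_1+\delta_{-1})$. The image of $\mu$ under $m\mapsto sm$ is $S_s\mu$. We write $\mu\preceq\mu'$ if $\mu(\psi)\le\mu'(\psi)$ for all continuous convex $\psi$. It suffices to test smooth even convex $\psi$, and every law lies between $\delta_0$ and $\sigma$. Finally, $y\oplus z=(y+z)/(1+yz)$, and $H_2(m)$ is the entropy of a sign with mean $m$.

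## 3. The Recursion on Trees

### 3.1 The Algebra of Posterior Laws

Let $\mathcal M$ be the space of even complex measures on $[-1,1]$, with the total variation norm. Define
$$(\lambda\star\lambda')(\psi)=\iint(1+yz)\,\psi(y\oplus z)\,\lambda(dy)\lambda'(dz),$$
where the integrand is $0$ if $yz=-1$. Since $|\lambda|$ is even, $\|\lambda\star\lambda'\|\le\|\lambda\|\|\lambda'\|$. So $\mathcal M$ is a commutative Banach algebra with unit $\delta_0$, and total mass is multiplicative.

This is the variable-node convolution of coding theory (Richardson and Urbanke, 2008). By Bayes' rule, it gives the law of the posterior mean when two conditionally independent observations are combined. For measures on $(-1,1)$, the value $(\lambda_1\star\dots\star\lambda_k)(\psi)$ is the integral of
$$G_k\psi(y)=\tfrac12\Big[\prod_i(1+y_i)+\prod_i(1-y_i)\Big]\,\psi\Big(\tanh\sum_i\operatorname{artanh}y_i\Big).$$
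If $\psi$ is convex, so is $(u,v)\mapsto u\psi(v/u)$. Hence $G_k\psi$ is convex in each variable, and $\star$ preserves $\preceq$.

Consider a Poisson$(d)$ Galton–Watson tree. The root label is uniform, each child agrees with its parent with probability $(1+\theta)/2$, and each non-root label is revealed with probability $\rho$. Moving up one level transforms the law of the posterior mean at an unrevealed vertex by
$$T_p\mu=e^{-d}\sum_{k\ge0}\frac{d^k}{k!}(S_\theta\nu)^{\star k},\qquad \nu=\rho\sigma+(1-\rho)\mu. \tag{1}$$
On laws, $T_p\mu$ is weakly continuous in $(p,\mu)$. It is nondecreasing in $\mu$, $\theta$ and $\rho$.

The law $T_p^L\delta_0$ describes the root given the revealed labels within distance $L$. The law $T_p^L\sigma$ describes it when all labels at distance $L$ are given as well. The latter sequence decreases to the largest fixed point, which from now on we denote by $\mu_p$. As $\rho\downarrow0$, the laws $\mu_p$ decrease to a fixed point that dominates $\mu_{(d,\theta,0)}$, and hence equals it.

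### 3.2 Comparison of Laws

Part (c) of the next lemma is the stringy tree lemma of Evans et al. (2000). We derive it from the differential form needed later.

**Lemma 6.** Let $\lambda_1,\dots,\lambda_k$ be laws with compact support in $(-1,1)$, and let $\psi\in C^2[-1,1]$ be even and convex. Put
$$\Gamma(\lambda_1,\dots,\lambda_k;\psi)=\frac{d}{ds}\Big|_{s=1}(S_s\lambda_1\star\dots\star S_s\lambda_k)(\psi).$$

(a) $\Gamma\le(\lambda_1\star\dots\star\lambda_k)(m\psi'(m))$.

(b) If $k=2$ and $\lambda_1=\lambda_2\ne\delta_0$, the gap in (a) is at least $c\min\psi''$, where $c=c(\lambda_1)>0$.

(c) $S_s(\lambda_1\star\dots\star\lambda_k)\preceq S_s\lambda_1\star\dots\star S_s\lambda_k$ for $s\in[0,1]$.

**Proof.** For $k\le1$, (a) is an equality. For $k=2$, put $w=y\oplus z$ and $\psi^\#(w)=w\psi'(w)-\psi(w)$. Differentiation gives
$$(1+yz)\,w\psi'(w)-(y\partial_y+z\partial_z)\big[(1+yz)\psi(w)\big]=2yz\,\psi^\#(w).$$
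The function $\psi^\#$ is even and has derivative $w\psi''(w)$. For $y,z\ge0$, the average of the right side over the signs of $y$ and $z$ is therefore
$$yz\big[\psi^\#(y\oplus z)-\psi^\#(y\oplus(-z))\big]\ \ge\ \tfrac12\,yz\big[(y\oplus z)^2-(y\oplus(-z))^2\big]\min\psi''.$$
The last bracket is positive when $y,z>0$. This proves (a) for $k=2$, and (b).

For $k>2$, let $\lambda'=\lambda_2\star\dots\star\lambda_k$ and $\chi(z)=\int(1+yz)\psi(y\oplus z)\lambda_1(dy)$. The function $\chi$ is even and convex. The factors $2,\dots,k$ contribute $\Gamma(\lambda_2,\dots,\lambda_k;\chi)$ to $\Gamma$, which by induction is at most $\lambda'(z\chi'(z))$. So $\Gamma\le\Gamma(\lambda_1,\lambda';\psi)$, and the case $k=2$ applies.

For (c), take $\psi$ smooth, even and convex on $\mathbb R$. By (a), the function $s\mapsto(S_s\lambda_1\star\dots\star S_s\lambda_k)(\psi(\cdot/s))$ is nonincreasing on $(0,1]$. Compare its values at $s$ and at $1$. ∎

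**Lemma 7.** Let $r,s\in[0,1]$ and $s'=\rho+(1-\rho)s$. If $S_s\mu\preceq\mu'$, then
$$S_{rs'}\,T_{(d,\theta,\rho)}\mu\ \preceq\ T_{(d,r\theta,\rho)}\mu'.$$

**Proof.** For smooth even convex $\psi$ and $|m|\le1$,
$$\psi(1)-\psi(s')\ge(1-s')\psi'(s'),\qquad \psi(s'm)-\psi(sm)\le(s'-s)\psi'(s').$$
Since $\rho(1-s')=(1-\rho)(s'-s)$, it follows that
$$S_{s'}\big(\rho\sigma+(1-\rho)\mu\big)\preceq\rho\sigma+(1-\rho)S_s\mu\preceq\rho\sigma+(1-\rho)\mu'.$$
Apply $S_{r\theta}$, take $\star$-powers, and use Lemma 6(c) with the factor $rs'$. ∎

Note that $1-s'=(1-\rho)(1-s)$. Starting from $s=0$ with $r=1$, we obtain for every law $\mu$
$$S_{1-(1-\rho)^L}\,T_p^L\sigma\ \preceq\ T_p^L\delta_0\ \preceq\ T_p^L\mu\ \preceq\ T_p^L\sigma. \tag{2}$$
So for $\rho>0$ every orbit converges to $\mu_p$. For $\rho=0$ we use the following known facts.

**Theorem 8 (Kesten and Stigum, 1966; Evans et al., 2000; Yu and Polyanskiy, 2022, Theorem 1).** Let $\rho=0$. If $\mathrm{SNR}<1$, then $\mu_p=\delta_0$. If $\mathrm{SNR}>1$, then $\mu_p\ne\delta_0$, and $T_p^L\mu\to\mu_p$ weakly for every law $\mu\neq\delta_0$.

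### 3.3 From Trees to Graphs

The passage to the graph is standard (Kanade et al., 2016; Abbe et al., 2021), and we recall the argument.

**Proposition 9.** For $\rho>0$, the law of $m_n=\mathrm E[x_1\mid G,(\tilde x_i)_{i\ne1}]$ converges weakly to $\mu_p$. For all $p\in\mathcal P$,
$$\mathrm{Ent}(d,\theta,\rho)=\int_\rho^1\mu_{(d,\theta,t)}(H_2)\,dt. \tag{3}$$

**Proof.** The labeled ball $B$ of radius $L$ around vertex 1 converges in total variation to the labeled tree (Mossel et al., 2015). Let $\psi$ be continuous and convex. Discarding the data outside $B$ and using Jensen's inequality gives $\liminf\mathrm E\psi(m_n)\ge(T_p^L\delta_0)(\psi)$.

Now reveal all labels at distance at least $L$. The posterior of the remaining labels is a product of edge factors and non-edge factors. As a function of these labels, the logarithm of the non-edge product varies by
$$O\Big(\tfrac{|B|}{n}\Big(|B|+\Big|\sum_{j\notin B}x_j\Big|\Big)\Big)=o_{\mathrm P}(1).$$
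Hence $\limsup\mathrm E\psi(m_n)\le(T_p^L\sigma)(\psi)$. By (2), both bounds tend to $\mu_p(\psi)$ as $L\to\infty$.

By the chain rule, the $\rho$-derivative of $\frac1nH(x\mid G,\tilde x)$ is $-\mathrm EH_2(m_n)$. The entropy vanishes at $\rho=1$, so bounded convergence gives (3). ∎

**Proof of Theorem 5.** The limiting overlap of the depth-$L$ rule is $(T_p^L\delta_0)(|m|)$. Test (2) against $|m|$ and use $\mu_p\preceq T_p^L\sigma$. ∎

## 4. Smoothness

### 4.1 Stability of the Fixed Point

The derivative of $T_p$ at $\mu$ sends $\xi\in\mathcal M$ to $D\,(T_p\mu)\star S_\theta\xi$. Its action on test functions is
$$\mathcal L\psi(m)=D\,\mathrm E\big[(1+\theta mZ)\,\psi(\theta m\oplus Z)\big],\qquad Z\sim T_p\mu.$$
We have $(\mathcal L\psi)''=R(\psi'')$, where $R$ is the positive operator
$$R\varphi(m)=D\theta^2\,\mathrm E\Big[\frac{(1-Z^2)^2}{(1+\theta mZ)^3}\,\varphi(\theta m\oplus Z)\Big].$$
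In particular, $\mathcal L$ preserves affine functions, and it preserves even convex functions.

**Lemma 10.** Let $R_1,\dots,R_k$ be operators of this form, with the same $p$ and arbitrary laws $\mu$. Let $\Pi=R_1\cdots R_k$. Then for $|m|\le1$ and every integer $r\ge0$,
$$\frac{\Pi1(0)}{(1+\theta)^{3}}\le\Pi1(m)\le\frac{\Pi1(0)}{(1-\theta)^{3}},\qquad \|\Pi\varphi\|_{C^r}\le C_r\,\Pi1(0)\,\|\varphi\|_{C^r}.$$
The constant $C_r$ depends only on $r$ and an upper bound for $\theta$.

**Proof.** Let $A_z(u,v)=(u+z\theta v,\ zu+\theta v)$ and $A=A_{Z_k}\cdots A_{Z_1}$, with independent $Z_i$. Write $A(1,m)=(u,v)=(u_0+u_1m,\ v_0+v_1m)$. Then $\mathcal L_1\cdots\mathcal L_k\psi(m)=D^k\,\mathrm E[u\,\psi(v/u)]$. Differentiating twice gives
$$\Pi\varphi(m)=D^k\,\mathrm E\big[(\det A)^2\,u^{-3}\,\varphi(v/u)\big].$$
Each $A_z$ maps the cone $\{\theta|v|\le u\}$ into $\{|v|\le u\}$. Thus $|v|\le u$ for all $|m|\le1/\theta$, which gives $|v_0|\le u_0$ and $|u_1|,|v_1|\le\theta u_0$. On $[-1,1]$ we therefore have $u/u_0\in[1-\theta,1+\theta]$. Moreover, each derivative of $u_0/u$ and of $v/u$ is bounded there, independently of $A$. ∎

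**Proposition 11.** Let $p\notin\mathcal K$ and $\mu=\mu_p$. Then $\sum_k\|R^k1\|_\infty<\infty$.

**Proof.** If $\rho=1$, then $R=0$. If $\rho=0$ and $\mathrm{SNR}<1$, then $R^k1=\mathrm{SNR}^k$. In the remaining cases $\rho<1$ and $\nu=\rho\sigma+(1-\rho)\mu_p\neq\delta_0$.

For even convex $\psi\in C^2$, let $U(\psi)=\nu(m\psi'(m))\ge0$. Apply Lemma 6(a) with every $\lambda_i=S_\theta\nu$, and average over a Poisson$(d)$ number of factors. The left side averages to $U(\mathcal L\psi)/(1-\rho)$, and the right side to $\mu_p(m\psi')$. Lemma 6(b) improves the term with two factors. So for some $c>0$ independent of $\psi$,
$$U(\mathcal L\psi)\le(1-\rho)\mu_p(m\psi')-c\min\psi''\le U(\psi)-c\min\psi''.$$
Apply this to $\psi=\mathcal L^k(m^2/2)$ and sum over $k$. We get $c\sum_k\min R^k1\le1$, and Lemma 10 turns the minimum into a maximum. ∎

### 4.2 Derivatives of All Orders

**Proof of Theorem 2.** Fix $p_0\notin\mathcal K$.

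*Step 1: local contraction.* At $(p_0,\mu_{p_0})$, the function $\phi=\sum_{k\ge0}R^k1$ is continuous and at least $1$, and it satisfies $R\phi=\phi-1$. The value $R\phi(m)$ is jointly continuous in $(m,p,\mu)$. Hence there is $\kappa<1$ such that
$$R\phi\le\kappa\phi\qquad\text{for all }(p,\mu)\text{ near }(p_0,\mu_{p_0}). \tag{4}$$

The metric $\zeta(\mu,\mu')=\sup\{|\mu(\psi)-\mu'(\psi)|:|\psi''|\le\phi\}$ induces weak convergence on laws and has convex balls. Integrating the derivative of $T_p$ along segments, (4) shows that $T_p$ is a $\kappa$-contraction on a small ball around $\mu_{p_0}$. For $p$ in a small convex neighborhood $N\subset\mathcal P$ of $p_0$, it also maps this ball into itself.

So the laws $\mu_L=T_p^L\mu_{p_0}$ stay in the ball. They converge to $\mu_p$, by (2) or Theorem 8. Let $\mathcal L_L$ and $R_L$ be the operators at $(p,\mu_L)$. By (4) and Lemma 10,
$$\|R_{i+1}\cdots R_L\,\varphi\|_{C^r}\le C_r'\,\kappa^{L-i}\|\varphi\|_{C^r}. \tag{5}$$

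*Step 2: uniform bounds.* We show by induction on $j$ that every partial derivative $\partial^\alpha$ of order $j$ in $p$ satisfies
$$|\partial^\alpha\mu_L(\psi)|\le K_j\|\psi\|_{C^{2j}}\qquad(L\ge0,\ p\in N,\ \psi\in C^\infty[-1,1]). \tag{6}$$
The case $j=0$ is clear. With $\nu_L=\rho\sigma+(1-\rho)\mu_L$, we have
$$\mu_{L+1}(\psi)=\sum_k\frac{e^{-d}d^k}{k!}\int G_k\psi(\theta m_1,\dots,\theta m_k)\,d\nu_L^{\otimes k}. \tag{7}$$
Every derivative of the integrand of order at most $r$ in $(\theta,m_1,\dots,m_k)$ is bounded by
$$C_r(k+1)^r\,2^k\,\|\psi\circ\tanh\|_{C^r(\mathbb R)}. \tag{8}$$

Apply the Leibniz rule to (7). It produces at most $(k+2)^j$ terms for each $k$. The terms in which all $j$ derivatives fall on a single copy of $\mu_L$ add up to $(\partial^\alpha\mu_L)(\mathcal L_L\psi)$. Call the remainder $s_L(\psi)$.

In each term of the remainder, at most $j$ factors $\nu_L$ are differentiated, and the other factors are probability measures. By induction, a factor differentiated $i$ times is a distribution of order at most $2i$, bounded uniformly in $L$ and $p$. So each term needs at most $2j$ derivatives of the integrand. The bound (8) is summable against the Poisson weights and their derivatives. This justifies the differentiation and gives
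$$\partial^\alpha\mu_{L+1}(\psi)=(\partial^\alpha\mu_L)(\mathcal L_L\psi)+s_L(\psi),\qquad |s_L(\psi)|\le C\|\psi\|_{C^{2j}}.$$

Every law has mass one and mean zero, and $\mathcal L_L$ preserves affine functions. So $s_L$ vanishes on affine functions, and hence $|s_L(\psi)|\le C'\|\psi''\|_{C^{2j-2}}$. The initial law does not depend on $p$, so
$$\partial^\alpha\mu_{L+1}(\psi)=\sum_{i=0}^Ls_i(\mathcal L_{i+1}\cdots\mathcal L_L\psi).$$
By (5) this sum is dominated by a geometric series, which proves (6).

*Step 3: the limit.* Now let $\psi=f\circ\operatorname{artanh}$. The bound (8) is still finite, so (6) and (7) bound all $p$-derivatives of $\mu_{L+1}(\psi)$ uniformly in $L$. By (7), these functions converge pointwise to $\mu_p(\psi)$. The Arzelà–Ascoli theorem shows that the limit is $C^\infty$ on $N$.

Both $m^2$ and $H_2$ have the required form, since $H_2(\tanh h)=\log(2\cosh h)-h\tanh h$. Smoothness of Ent then follows from (3).

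*Step 4: the KS line.* Let $\rho=0$ and $q=\mu_p(m^2)$, and suppose $\mathrm{SNR}>1$, so that $q>0$. Let $x_o$ be the root label, and let $Y$ be the sum of the children's posterior means, each computed in its own subtree. Then $\mathrm E[x_oY]=d\theta q$ and $\mathrm EY^2=dq+d^2\theta^2q^2$. The Cauchy–Schwarz inequality gives $q\ge d\theta^2q/(1+d\theta^2q)$, that is, $q\ge1-1/\mathrm{SNR}$. Since $q=0$ for $\mathrm{SNR}<1$, the function $q$ is not differentiable on $\mathcal K$. ∎

## 5. Analyticity

### 5.1 The Law of the Posterior Mean

We realize the fixed point on the infinite labeled tree. For an unrevealed vertex $v$, take the posterior mean of $x_v$ given its subtree, the revealed labels in it, and all labels at least $L$ levels below $v$. This is a backward martingale in $L$. Write its limit as $\tanh h_v$, which has law $\mu_p$. Put $\beta=\operatorname{artanh}\theta$ and $g(h)=\operatorname{artanh}(\theta\tanh h)$. Then
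$$h_v=\sum_{u\text{ child of }v}y_u,\qquad y_u=\begin{cases}\beta x_u&\text{if }u\text{ is revealed},\\ g(h_u)&\text{otherwise.}\end{cases}$$
Note that $|y_u|\le\beta$. From $g'(h)=\theta/(1+(1-\theta^2)\sinh^2h)$ we get
$$\theta e^{-2|h|}\le g'(h)\le\theta,\qquad|(\log g')'|\le2. \tag{9}$$

The *cluster* of an unrevealed vertex consists of the vertex and all descendants reached from it through unrevealed vertices only. The vertex *survives* if its cluster is infinite.

**Lemma 12.** Suppose $D>1$ and $\mu_p\ne\delta_0$. Let $o$ be an unrevealed vertex whose parent has label $+1$. There are $C,\gamma>0$ such that
$$\big|\mathrm E\big[e^{i\omega y_o};\ o\text{ survives}\big]\big|\le C\omega^{-\gamma}\qquad(\omega\ge1).$$

**Proof.** We will find many conditionally independent messages, each moving $y_o$ by slightly less than $1/\omega$, whose effects are almost additive. We may assume that $\omega$ is large. Depths are measured from $o$.

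*Step 1: messages are nondegenerate.* Given the parent's label and given that $v$ survives, $y_v$ has positive variance. Indeed, $x_v$ takes both values with positive probability, so by sign symmetry a constant value of $y_v$ would have to be $0$. If $\rho>0$ this is impossible: given $x_v$, the revealed children add to $h_v$ a nonconstant term independent of the unrevealed children. If $\rho=0$, finite subtrees also give $y_v=0$, and we would get $\mu_p=\delta_0$.

*Step 2: a good event.* For $v$ in the cluster of $o$, define its weight by
$$w_v=\frac{\partial y_o}{\partial y_v}=\prod_ug'(h_u),$$
where $u$ runs over the path from $o$ to the parent of $v$. If $u$ has $N_u$ children, then $g'(h_u)\ge\theta e^{-2\beta N_u}$ by (9).

Choose $A>0$ with $\mathrm E[Ne^N]\le e^{A-1}$ for $N\sim\text{Poisson}(d)$. The expected number of vertices at depth $t$ with $\sum_uN_u>At$ is then at most $e^{-t}$. Define $\delta>0$ by $(\theta e^{-2\beta A})^{2\delta}=e^{-1/2}$, and set
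$$n_0=\lfloor\delta\log\omega\rfloor,\qquad n_1=\lceil2\log\omega/\log(1/\theta)\rceil.$$

Given that $o$ survives, the surviving vertices of its cluster form a Galton–Watson process $(Z_t)$ with $Z_1\ge1$ and $\lambda:=\mathrm E[1/Z_1]<1$. The inequality between arithmetic and harmonic means gives $\mathrm E[1/Z_t]\le\lambda^t$.

Choose $\gamma\in(0,1)$ so small that $\lambda^{n_0}$, $\theta^{n_0}$ and $e^{-n_0}$ are all $O(\omega^{-3\gamma})$. Put $J=\lceil\omega^\gamma\rceil$. Outside an event of probability $O(\omega^{-\gamma})$, survival of $o$ implies the following:

- (E1) $Z_{n_0}\ge J$.
- (E2) $w_v\ge\omega^{-1/2}$ for every cluster vertex at depth $2n_0$.
- (E3) $g'(h_u)\ge\omega^{-\gamma/8}$ for every cluster vertex at depth less than $n_1$.

For (E1) use Markov's inequality, and for (E2) the choice of $A$ and $\delta$. Failure of (E3) requires a vertex with at least $c\log\omega$ children. The expected number of vertices up to depth $n_1$ is polynomial in $\omega$, while this Poisson tail is smaller than every power of $\omega$.

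*Step 3: choosing the messages.* Order siblings at random. On (E1), take the first $J$ surviving cluster vertices at depth $n_0$. From each of them, form a ray by repeatedly moving to the first surviving child. Let $v_i$ be the vertex on ray $i$ at a depth chosen uniformly from $\{2n_0,\dots,n_1\}$, independently of everything else.

Weights at depth $n_1$ are at most $\omega^{-2}$. So on (E1)–(E3), each ray has a vertex in this range of depths with weight in $[\omega^{-1-\gamma/4},\omega^{-1-\gamma/8}]$. By a Chernoff bound, at least $J/(2n_1)$ of the $v_i$ have such a weight, except with probability $O(\omega^{-\gamma})$.

Let $\mathcal F$ record the $v_i$ and the marked tree outside their subtrees. The selection depends on these subtrees only through their survival. So given $\mathcal F$, the messages $Y_i=y_{v_i}$ are independent, and their variances are bounded below by Step 1. Moreover, $y_o=F(Y_1,\dots,Y_J)$ for an $\mathcal F$-measurable function $F$ on $[-\beta,\beta]^J$.

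*Step 4: distortion.* For $j\ne i$, the common ancestors of $v_i$ and $v_j$ lie more than $n_0$ levels above $v_j$. Hence (9) gives
$$|\partial_i\log\partial_iF|\le\frac2{1-\theta},\qquad|\partial_j\log\partial_iF|\le\frac{2\theta^{n_0}}{1-\theta}\quad(j\ne i). \tag{10}$$
Since $J\theta^{n_0}$ is bounded, $\partial_iF$ is everywhere within a constant factor $K$ of $W_i=\partial_iF(0)$. Let
$$I=\{i:\ K^{-1}\omega^{-1-\gamma/4}\le W_i\le K\omega^{-1-\gamma/8}\}.$$
This set is $\mathcal F$-measurable. By Step 3, survival implies $|I|\ge J/(2n_1)$ outside an event of probability $O(\omega^{-\gamma})$.

*Step 5: decay.* Condition on $\mathcal F$ and on the $Y_j$ with $j\notin I$. As a function of the remaining variables, write
$$F(y)=F(0)+\sum_{i\in I}F_i(y_i)+\mathcal E(y),\qquad F_i(t)=F(t\mathbf e_i)-F(0).$$
By (10), the mixed derivatives in these variables are $O(\theta^{n_0}/\omega)$. Therefore $\omega|\mathcal E|\le CJ^2\theta^{n_0}=O(\omega^{-\gamma})$.

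Let $Y_i'$ be an independent copy of $Y_i$. For $i\in I$ we have $\omega|F_i(Y_i)-F_i(Y_i')|\le\pi$ and $F_i'\ge K^{-2}\omega^{-1-\gamma/4}$. Hence
$$\big|\mathrm Ee^{i\omega F_i(Y_i)}\big|^2=\mathrm E\cos\big(\omega(F_i(Y_i)-F_i(Y_i'))\big)\le1-c\,\omega^{-\gamma/2}.$$
When $|I|\ge J/(2n_1)$, the product over $I$ is at most $\exp(-c'\omega^{\gamma/2}/\log\omega)$. Adding the error terms proves the lemma. ∎

**Proof of Theorem 3(1).** Finite clusters produce countably many values of $h_o$, so the atoms of $\mu_p$ have mass at least $\eta$. This settles the case $D\le1$.

Let $D>1$, and let $s$ be the mass of the singular part of $\mu_p$, atoms included. We use a zero–one argument of a kind familiar from branching random walks (Biggins and Grey, 1979). A $\star$-product of measures on $(-1,1)$ is absolutely continuous as soon as one factor is. So (1) gives $s\le e^{-D(1-s)}$, which forces $s\le\eta$ or $s=1$.

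Let $Q$ be the sub-probability distribution of $y_o$ in Lemma 12. For $k\gamma>1$, the ordinary convolution $Q^{*k}$ has an integrable Fourier transform, so it has a density. Given a root label $+1$, the distribution of the root field $h$ dominates $e^{-d}D^kQ^{*k}/k!$. Hence $s<1$, and so $s\le\eta$. ∎

### 5.2 A Spectral Gap in Total Variation

Let $\mathcal M_0\subset\mathcal M$ be the subspace of measures with total mass zero.

**Proposition 13.** Suppose $\rho>0$ or $\mathrm{SNR}>1$, and $D\ne1$. Then $\Lambda\xi=D\,\mu_p\star S_\theta\xi$ has spectral radius less than one on $\mathcal M_0$.

**Proof.** If $D<1$, then $\|\Lambda\|\le D$. If $D>1$, split $\Lambda=\Lambda_{\rm at}+\Lambda_{\rm ac}$ according to the atomic and absolutely continuous parts of $\mu_p$. Both operators preserve $\mathcal M_0$. We have $\|\Lambda_{\rm at}\|\le D\eta<1$, because a supercritical branching process conditioned on extinction is subcritical.

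Next, $\Lambda_{\rm ac}\xi=\int K(m)\,\xi(dm)$ with $K(m)=D\,\mu_{\rm ac}\star S_{\theta m}\sigma$. In the variable $h=\operatorname{artanh}z$, the measure $K(m)$ is obtained by multiplying a fixed $L^1$ density by $1\pm\theta m\tanh h$ and translating by $\pm\operatorname{artanh}(\theta m)$. So $K$ is norm continuous on $[-1,1]$. The image of the unit ball under $\Lambda_{\rm ac}$ lies in the closed absolutely convex hull of the compact set $K([-1,1])$. Hence $\Lambda_{\rm ac}$ is compact.

By the Fredholm alternative, any spectral value $z$ with $|z|\ge1$ is an eigenvalue. Suppose $\Lambda\xi=z\xi$ with $\xi\in\mathcal M_0$. Since $\xi$ vanishes on affine functions, Proposition 11 gives, for every $\psi\in C^2$,
$$|\xi(\psi)|\le|z|^k|\xi(\psi)|=|\xi(\mathcal L^k\psi)|\le\|\xi\|\,\|\psi''\|_\infty\|R^k1\|_\infty\to0.$$
Thus $\xi=0$, and the spectrum is a compact subset of the open unit disc. ∎

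**Proof of Theorem 3(2).** The map $(d,\rho,\mu)\mapsto T_p\mu$ is entire on $\mathbb C^2\times\mathcal M$, and it preserves total mass one. Let $p_0$ be the given point. By Proposition 13, there is an equivalent norm on $\mathcal M_0$ in which $\Lambda$ has norm less than one. So for all complex $(d,\rho)$ near $p_0$, the map $T_p$ is a uniform contraction of a small ball around $\mu_{p_0}$ in $\mu_{p_0}+\mathcal M_0$.

The iterates $T_p^L\mu_{p_0}$ are holomorphic and converge uniformly, so their limit is holomorphic. For $p\in\mathcal P$ the limit is $\mu_p$, by (2) or Theorem 8. This proves the claims about $\mu_p$, Overlap and MMSE.

For Ent we cannot use (3) directly, because the path of integration may cross $D=1$. We use the Bethe functional instead. Put $B(\nu,\nu')=\iint H_2(\theta mm')\,d\nu\,d\nu'$ and
$$\Phi(\rho,\nu)=(1-\rho)\,e^{-d}\sum_k\frac{d^k}{k!}(S_\theta\nu)^{\star k}(H_2)+\frac d2\,B(\nu-\sigma,\nu-\sigma).$$
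By the chain rule for entropy, the average of $(1+yz)H_2(y\oplus z)$ over the signs of $y$ and $z$ is $H_2(y)+H_2(z)-H_2(yz)$. Hence $(\mu\star S_\theta\xi)(H_2)=B(\sigma-\mu,\xi)$ for every law $\mu$ and every $\xi\in\mathcal M_0$.

At $\nu_p=\rho\sigma+(1-\rho)\mu_p$, the derivative of $\Phi$ in the direction $\xi$ is therefore
$$D\,B(\sigma-\mu_p,\xi)+d\,B(\nu_p-\sigma,\xi)=0.$$
So $\frac{d}{d\rho}\Phi(\rho,\nu_p)=-\mu_p(H_2)$ for $\rho>0$ and $D\neq1$. The function $\Phi(\rho,\nu_p)$ is continuous in $\rho\in[0,1]$ and vanishes at $\rho=1$. Comparing with (3) gives
$$\mathrm{Ent}(p)=(1-\rho)\mu_p(H_2)+\frac d2(1-\rho)^2B(\mu_p-\sigma,\mu_p-\sigma).$$
This is analytic wherever $\mu_p$ is. ∎

**Proof of Theorem 3(3).** Here $0<\rho<1$. The total mass of the atoms is a bounded linear functional on $\mathcal M$. Its value at $\mu_p$ is $\eta$, which equals $1$ for $D\le1$ and $1-2(D-1)+o(D-1)$ as $D\downarrow1$. So $\mu_p$ is not differentiable in norm.

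Let $O_L=(T_p^L\delta_0)(|m|)$ and $\Delta_L=O_{L+1}-O_L$. By (2), there is $\kappa<1$ with $|\Delta_L|\le\kappa^L$ near the given point. Fix an integer $j$, and choose $\epsilon>0$ with $\kappa^{1/2}(1+\epsilon)^j<1$.

The $\mu$-derivative of $T_p$ has norm at most $|D|\,\|T_p\mu\|$. This is at most $1+\epsilon$ when the complex pair $(d,\rho)$ is close to the given point and $\mu$ is close in norm to some law. By induction on $L$, the measure $T_p^L\delta_0$ stays bounded when $(d,\rho)$ is within distance $c(1+\epsilon)^{-L}$ of a small real neighborhood $N$. Cauchy's estimates give $\|\Delta_L\|_{C^{2j}(N)}\le C(1+\epsilon)^{2jL}$. The Landau–Kolmogorov inequality then gives
$$\|\Delta_L\|_{C^j(N)}\le C\|\Delta_L\|_{C^0(N)}^{1/2}\|\Delta_L\|_{C^{2j}(N)}^{1/2}\le C'\big(\kappa^{1/2}(1+\epsilon)^j\big)^L.$$
So $\mathrm{Overlap}=\sum_L\Delta_L$ is $C^j$ near the curve $D=1$, for every $j$. Off the curve it is analytic. ∎

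## 6. Singularities That Survive

Let $\tau_{k,l}$ be the following tree. Its root is unrevealed and has $k$ revealed children, all labeled $+1$. The root also has $l$ unrevealed children. Each of these has exactly one child, which is revealed and labeled $-1$. The field at the root is
$$f_{k,l}(\theta)=k\operatorname{artanh}\theta-l\operatorname{artanh}\theta^2 .$$
Let $\Theta$ be the set of simple zeros in $(0,1)$ of the functions $f_{k,l}$ with $k,l\ge1$. The ratio $\operatorname{artanh}(\theta^2)/\operatorname{artanh}\theta$ is real analytic and nonconstant. So every interval contains a point where the ratio is rational and has nonzero derivative. Hence $\Theta$ is dense. The example after Theorem 4 is the case $(k,l)=(1,2)$.

### 6.1 Corners of the Optimal Overlap

**Proof of Theorem 4(1).** Fix $d$ and $\rho$, and drop them from the notation. Let $\theta_0\in\Theta$ be a simple zero of $f_{k,l}$.

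*Step 1: deep levels contribute little to the slope.* Let $r\in(0,1)$. Apply Lemma 7 repeatedly to $\mu=\mu_\theta$ and $\mu'=\mu_{r\theta}$, starting from $s=0$. The factors converge to the fixed point $s$ of $s\mapsto r(\rho+(1-\rho)s)$. Thus
$$S_s\mu_\theta\preceq\mu_{r\theta}\preceq\mu_\theta,\qquad1-s=\frac{1-r}{1-r+r\rho}\le\frac{1-r}\rho.$$
Use this to compare $\mu_\theta$ with $\mu_{\theta_0}$, and then apply $T_\theta^L$ to both laws. By Lemma 7, each application multiplies $1-s$ by $1-\rho$. Therefore $F_L(\theta)=(T_\theta^L\mu_{\theta_0})(|m|)$ satisfies
$$|\mathrm{Overlap}(\theta)-F_L(\theta)|\le\frac{(1-\rho)^L}{\rho\,\theta_0}\,|\theta-\theta_0|. \tag{11}$$

*Step 2: the first $L$ levels produce a corner.* Grow the tree from an unrevealed root, stopping at revealed vertices and at depth $L$. Let $N$ be its number of edges. Give each stopped vertex $v$ an independent variable $z_v$, with law $\sigma$ if $v$ is revealed and law $\mu_{\theta_0}$ otherwise. None of this depends on $\theta$. By Bayes' rule,
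$$F_L(\theta)=\mathrm E|Q(\theta)|,\qquad Q(\theta)=\sum_xP_\theta(x)\,x_o\prod_v(1+z_vx_v),$$
where $P_\theta$ is the distribution of the labels on the tree.

The factors $1+z_vx_v$ are nonnegative and have mean one. Also, $\sum_x|\partial_\theta^2P_\theta(x)|\le N^2/(1-\theta)^2$ and $\mathrm EN^2<\infty$. So $\mathrm E|Q''(\theta)|$ is locally bounded. Writing $Q$ and $Q'$ for the values at $\theta_0$, we get
$$
\begin{aligned}
F_L(\theta_0+\epsilon)+F_L(\theta_0-\epsilon)-2F_L(\theta_0)
&\ge\mathrm E\big[|Q+\epsilon Q'|+|Q-\epsilon Q'|-2|Q|\big]-C_L\epsilon^2\\
&\ge2\epsilon\,\mathrm E\big[|Q'|;\ Q=0\big]-C_L\epsilon^2 .
\end{aligned}
$$
For $L\ge2$, the stopped tree with its variables $z_v$ equals $\tau_{k,l}$ with a positive probability that does not depend on $L$. On this event, $Q(\theta)$ is a positive analytic function times $\sinh f_{k,l}(\theta)$, so it has a simple zero at $\theta_0$. Hence $\mathrm E[|Q'|;Q=0]\ge c>0$, uniformly in $L$.

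*Step 3: conclusion.* Combine this with (11). Let $\epsilon\downarrow0$ first and then $L\to\infty$. We obtain
$$\liminf_{\epsilon\downarrow0}\frac{\mathrm{Overlap}(\theta_0+\epsilon)+\mathrm{Overlap}(\theta_0-\epsilon)-2\,\mathrm{Overlap}(\theta_0)}{\epsilon}\ge2c>0.$$
This excludes differentiability at $\theta_0$. ∎

### 6.2 Griffiths Singularities of the Entropy

**Proof of Theorem 4(2).** *Step 1: a cluster expansion.* Let $D<1$. Consider the components $C$ of the unrevealed subgraph of $G$. The posterior entropy of $x$ is at most the sum of the entropies of the $x_C$, each given only $C$ and its revealed neighbors. It is at least the sum of the entropies of the $x_C$, each given all the data and all labels outside $C$. As in Proposition 9, the two bounds have the same limit per vertex. Therefore
$$\mathrm{Ent}(d,\theta)=\sum_\tau c_\tau\,d^{\,e(\tau)}e^{-d\,u(\tau)}\,\mathcal H_\tau(\theta). \tag{12}$$
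Here $\tau$ runs over finite rooted clusters with their revealed leaves attached. It has $u(\tau)$ unrevealed vertices and $e(\tau)$ edges. The weight of $\mathcal H_\tau$ is the Galton–Watson probability of $\tau$ times $(1-\rho)/u(\tau)$, so $c_\tau>0$ depends only on $\tau$ and $\rho$.

The entropy of the unrevealed labels given the leaf labels is
$$\mathcal H_\tau(\theta)=\log2+e(\tau)H_2(\theta)+\sum_zP_{\tau,z}(\theta)\log P_{\tau,z}(\theta)\ \in\ [0,u(\tau)\log2].$$
In this formula $P_{\tau,z}(\theta)$ is the probability of the leaf labels $z$. It is a polynomial in $\theta$ that is positive on $(0,1)$.

Fix $d_1<1/(1-\rho)$. Subcritical cluster sizes have an exponential moment. So for small $\epsilon>0$, the series (12) is holomorphic in $d$ on the convex domain
$$V=\{d\in\mathbb C:\ |d|<d_1,\ |d|-\operatorname{Re}d<\epsilon\}.$$
It is bounded there, uniformly in $\theta\in(0,1)$.

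*Step 2: analyticity propagates to $d=0$.* This step follows Bernstein's argument for separately analytic functions. Suppose Ent is analytic near $(d_0,\theta_0)$, where $d_0<d_1$. Take a short interval $\mathcal J$ around $\theta_0$, and let $a_j(d)$ be the Chebyshev coefficients of $\mathrm{Ent}(d,\cdot)$ on $\mathcal J$.

The $a_j$ are holomorphic and uniformly bounded on $V$. On a complex disc around $d_0$ they decay exponentially in $j$. By the two-constants theorem, they also decay exponentially on a disc around $0$. Write $\mathrm{Ent}=\sum_Eb_E(\theta)d^E$ near $d=0$. By Cauchy's formula, the Chebyshev coefficients of every $b_E$ decay at one common exponential rate. So all the $b_E$ extend holomorphically to a single open ellipse $\Omega\supset\mathcal J$, which we may take inside the unit disc.

*Step 3: some polynomial vanishes in $\Omega$.* Choose $k,l$ such that $f_{k,l}$ has a zero in $\mathcal J$. By the open mapping theorem, $f_{k,l}$ takes the value $i\pi/(2M)$ in $\Omega$ for every large integer $M$. The leaf probability of $\tau_{Mk,Ml}$ is a holomorphic multiple of $\cosh(Mf_{k,l}(\theta))$. So it has a zero in $\Omega$.

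*Step 4: no cancellation.* Let $E$ be the least number of edges of a tree for which some $P_{\tau,z}$ has a zero in $\Omega$, and let $\theta_*$ be such a zero. Only trees with $e(\tau)\le E$ contribute to $b_E$. Those with fewer than $E$ edges contribute holomorphic functions on $\Omega$. Hence the finite sum
$$\sum_{e(\tau)=E}c_\tau\sum_zP_{\tau,z}\log P_{\tau,z}$$
extends holomorphically to $\Omega$.

Continue this sum along a loop based in $\mathcal J$ that winds once around $\theta_*$ and around no other zero of these polynomials. The sum changes by
$$2\pi i\sum_{e(\tau)=E}c_\tau\sum_z\operatorname{ord}_{\theta_*}(P_{\tau,z})\,P_{\tau,z}(\theta).$$
On $\mathcal J$, every term of the double sum is nonnegative and at least one is positive. So the change is nonzero, which is a contradiction. ∎

## 7. Conclusion

Any positive fraction of revealed labels removes the phase transition of the two-community SBM at every finite order. Away from the percolation curve of the unrevealed subgraph, the fundamental limits are even analytic in the degree and the reveal ratio. Singularities remain in the ratio $a/b$, where they come from ties between evidence at different distances.

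Two cases of the classification are not settled here. On the curve $D=1$ we prove that Overlap, MMSE and Ent are $C^\infty$ in $(d,\rho)$, but we do not know whether they are analytic. We also expect Theorem 4(2) to hold for $D>1$, but our continuation argument cannot cross that curve. Finally, our results concern Bayes-optimal inference. Whether the constrained semidefinite program of Sheng and Strohmer (2022) succeeds at every reveal ratio is a separate question, which we do not answer.
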